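# A Short Proof of the Forward Equations of Stochastic Hybrid Load Models with Piecewise Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zhang model a population of responsive loads by a stochastic hybrid system (SHS). Its mode switches both at a random rate and on hitting a surface, and its continuous state is never reset. For a non-Zeno process with a piecewise smooth density, they obtain coupled Fokker–Planck equations with three boundary conditions: absorption, continuity, and conservation of probability. This paper gives a short, self-contained proof of that result under the same hypotheses, including degenerate noise and unbounded domains with corners. Dynkin's formula follows from one application of Itô's formula between consecutive jumps. Each boundary condition then follows from one explicit test function supported near a point of the switching surface. No extended generator, jump measure, or extension lemma is needed. As in the original result, the existence and piecewise smoothness of the density are assumed.

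## I. Introduction

Air conditioners, water heaters, and vehicle chargers move between a few operating modes according to local rules. An aggregator who coordinates thousands of them needs to know how the population is distributed over modes and continuous states. Within a mode, this distribution obeys a Fokker–Planck equation. The delicate question is what happens on the surfaces where loads are forced to switch.

Malhamé and Chong [1] answered this question for scalar thermostatic loads, and their equations underlie later work on load control such as [2]. Zhao and Zhang [3] treated a general SHS with nonlinear multi-dimensional dynamics and with both forced and random switchings. Their main result consists of a system of partial differential equations (PDEs) [3, Theorem 1] and its boundary conditions [3, Theorem 2].

The proof in [3] starts from a theorem on the extended generator of a general SHS [4]. It upgrades the resulting local martingales to martingales by decomposing a compensated jump measure, using a moment bound and a finite expected number of jumps. It then applies a divergence theorem on noncompact manifolds with corners, and accounts for every part of the boundary by a case analysis.

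This paper keeps the classical plan of integrating Dynkin's formula by parts, and removes that machinery in two ways. First, we average over the random clock before using any stochastic calculus. Only Itô's formula for a continuous diffusion is then needed, and the identities for successive sojourns telescope, so jumps are never counted. Second, we work in a small box in which the switching surface is $\{h=0\}$. For a bump function $\varphi$, we test the pre-jump and post-jump modes with the pairs

$$(h\varphi,\,0),\qquad (0,\,h\varphi),\qquad (\varphi,\,\varphi). \tag{1}$$

These give absorption, continuity, and conservation, in that order. Besides Itô's formula, we use only the divergence theorem on one side of a $C^2$ graph and, where several boundaries meet, invariance of domain.

Two earlier works are particularly close. Bect, Baili, and Fleury [5] derive Dynkin's formula from Itô's formula for compactly supported functions that the reset leaves unchanged. They then vary the normal derivative of the test function before varying its boundary values. We use both ideas. Their model has no random switching, they assume that the density is continuous across the inflow surface, and their test functions come from a separate extension lemma. Bect [6] allows both kinds of jumps, and obtains all three conditions for a class of models with forced jumps in [6, Section 6.2]. That proof passes through a Lévy system, a finite expected number of jumps, the existence of a mean jump intensity, and a measure-valued evolution equation. The more recent derivations [7], [8] concern isotropic noise and take the absorbing condition as part of the model. All of [5]–[8] allow resets of the continuous state, which neither [3] nor this paper considers.

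The remaining devices are also classical. The construction by sojourns follows Davis [9], and averaging over the clock is the Feynman–Kac description of killing [10, Section 8.2]. Multiplication by $h$ is the usual way to separate a double layer from a single layer in distribution theory. Our contribution is to show that these suffice for the whole result of [3].

Section II previews the argument in one dimension, and Section III defines the model. Section IV states the results, Section V applies them, and Section VI concludes. Complete proofs are in the Appendix.

**Notation.** A subscript $q$ or $r$ denotes a mode, so that $p_q(x,t)=p(q,x,t)$. The interior, closure, and boundary of a set $U$ are $U^\circ$, $\bar U$, and $\partial U$. The divergence of a matrix is taken row by row. The class $C_c^2$ consists of compactly supported $C^2$ functions, and $C^{2,1}$ means $C^2$ in $x$ and $C^1$ in $t$. We write $s\wedge t=\min(s,t)$. Surface measure is $dS$, which is counting measure in dimension one.

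## II. Motivating Example

Suppose that a thermostat switches from mode $0$ to mode $1$ when a scalar temperature $x$, with noise level $\sigma>0$, rises to $a$. Let $\gamma_q$ be the probability flux in mode $q$, and let $[w]$ be the left limit of $w$ at $a$ minus its right limit. Consider an observable $\psi$ that the switch does not change. Informally, integrating its evolution equation by parts leaves the relation

$$\sum_{q=0,1}\Big(\psi_q(a)[\gamma_q]+\tfrac12\sigma^2\psi_q'(a)[p_q]\Big)=0 .$$

Three such observables are $(x-a)\mathbf 1_{\{q=0\}}$, $(x-a)\mathbf 1_{\{q=1\}}$, and $1$. They give $[p_0]=0$, $[p_1]=0$, and $[\gamma_0]+[\gamma_1]=0$. Since $p_0$ is zero to the right of $a$, the first equation is the absorbing condition. Absorption and continuity are therefore one statement applied to two modes. The pairs (1) are local versions of these three observables.

## III. SHS Model of the Load Population

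We recall the model of [3]. Let $Q$ be a finite set of modes. Mode $q$ has:

- a state space $X_q\subset\mathbb R^n$ and an outflow switching surface $\mathcal G_q\subset\partial X_q$;
- a drift $f_q$ and a dispersion matrix $\sigma_q$, with $\Sigma_q=\sigma_q\sigma_q^T$;
- a switching intensity $\lambda_q\ge0$.

Each mode has at most one successor $q^+$ and at most one predecessor $q^-$. Terms that refer to a missing mode are omitted. A mode without a successor has $\lambda_q=0$ and $\mathcal G_q=\emptyset$.

The hybrid state $\xi_t$ has jump times $T_1,T_2,\dots$, and we put $T_0=0$. Given the history up to $T_k$, with $\xi_{T_k}=(q,x)$, take a fresh Wiener process $W$ and an independent variable $u$ that is uniform on $[0,1]$. Let

$$dy_s=f_q(y_s)\,ds+\sigma_q(y_s)\,dW_s,\qquad y_0=x,$$

up to the time $\tau=\inf\{s>0:y_s\in\mathcal G_q\}$. Define

$$\beta_s=\exp\Big(-\int_0^s\lambda_q(y_{s'})\,ds'\Big),\qquad \zeta=\inf\{s\le\tau:\beta_s\le u\},$$

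with $\inf\emptyset=\infty$. Then $T_{k+1}=T_k+\tau\wedge\zeta$, and $\xi_{T_k+s}=(q,y_s)$ for $s<\tau\wedge\zeta$. If $T_{k+1}$ is finite, the state at that time is $(q^+,y_{\tau\wedge\zeta})$.

## IV. PDE Characterization of the Density

### A. Standing Assumptions

**Assumption 1.** On $X_q^\circ$, $f_q$ is $C^1$ and $\sigma_q$ is $C^2$. The functions $f_q$, $\sigma_q$, and $\nabla\sigma_q$ extend continuously to $\bar X_q$. The intensity $\lambda_q$ is Borel and locally bounded on $\mathbb R^n$, for instance piecewise continuous.

**Assumption 2.** The process is well defined on $X=\bigcup_q\{q\}\times X_q$ and is non-Zeno. That is, almost surely each diffusion $y$ exists and stays in $\bar X_q$ up to $\tau$, the process takes values in $X$, the dwell times are positive, and $T_k\to\infty$.

**Assumption 3.** Each $\bar X_q$ is an $n$-dimensional $C^2$ submanifold with corners of $\mathbb R^n$, with boundary $\partial X_q$. The set $\mathcal G_q$ is relatively open in $\partial X_q$, is contained in $X_{q^+}$, and is disjoint from $\mathcal G_{q^+}$.

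The *cells* of mode $q$ are the connected components of $\mathbb R^n\setminus(\partial X_q\cup\partial X_{q^-})$. Those inside $X_q$ correspond to the partition in [3]. On the others, we set $p_q$ and its products with all coefficients equal to zero.

**Assumption 4.** For $t>0$, the state $\xi_t$ has a density $p_q(x,t)$. For each cell $U$ of mode $q$, $p_q$ is $C^{2,1}$ on $U\times(0,\infty)$, and $p_q$ and $\nabla p_q$ extend continuously to $\bar U\times(0,\infty)$.

*Remark 1.* All of these are hypotheses of [3], where some are numbered and others are stated in the text. Several further conditions of [3] are not used here: bounded derivatives, a second moment for $\xi_0$, a finite expected number of jumps, integrability of the fluxes at infinity, connectedness of $\bar X_q$, and the explicit formula for $\mathcal G_q$.

### B. Dynkin's Formula

Call $\psi=(\psi_q)_{q\in Q}$ *admissible* if, for every $q$, we have $\psi_q\in C_c^2(\mathbb R^n)$ and $\psi_q=\psi_{q^+}$ on $\mathcal G_q$. Put

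$$A_q\psi_q=f_q\cdot\nabla\psi_q+\tfrac12\operatorname{Tr}(\Sigma_q\nabla^2\psi_q),\qquad (L\psi)_q=A_q\psi_q+\lambda_q(\psi_{q^+}-\psi_q).$$

Here $L$ is only an abbreviation, and no property of generators is used.

**Proposition 1** (Dynkin's formula). *Under Assumptions 1 and 2, every admissible $\psi$ satisfies*

$$E\psi(\xi_t)=E\psi(\xi_0)+E\int_0^tL\psi(\xi_s)\,ds,\qquad t\ge0. \tag{2}$$

*Proof:* See Appendix A.

### C. PDE Model

The probability flux in mode $q$ is $\gamma_q=f_qp_q-\tfrac12\nabla\cdot(p_q\Sigma_q)$.

**Theorem 1** (Forward equations; [3, Theorem 1]). *Under Assumptions 1–4, let $U$ be a cell of mode $q$. Then*

$$\frac{\partial p_q}{\partial t}+\nabla\cdot\gamma_q+\lambda_qp_q-\lambda_{q^-}p_{q^-}=0 \tag{3}$$

*almost everywhere in $U\times(0,\infty)$, and at every point of that set where $\lambda_qp_q-\lambda_{q^-}p_{q^-}$ is continuous.*

*Proof:* See Appendix B.

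Let $x\in\mathcal G_q$ be a point other than a corner, and let $\nu$ be the outer unit normal of $X_q$ there. For a function $w$ defined on the cells of a mode, let $\overrightarrow w$ and $\overleftarrow w$ be its limits at $x$ from inside and from outside $X_q$. Put $[w]=\overrightarrow w-\overleftarrow w$. Since $p_q$ vanishes outside $X_q$, the jumps $[p_q]$ and $[\gamma_q]$ are just the boundary values, which we write as $p_q$ and $\gamma_q$.

**Theorem 2** (Boundary conditions; [3, Theorem 2]). *Under Assumptions 1–4, for all $q\in Q$ and $t>0$,*

$$p_q\,\nu^T\Sigma_q=\mathbf 0, \tag{4}$$

$$[p_{q^+}]\,\nu^T\Sigma_{q^+}=\mathbf 0, \tag{5}$$

$$\big(\gamma_q+[\gamma_{q^+}]\big)\cdot\nu=0. \tag{6}$$

*Each equation holds at every point of $\mathcal G_q$ where the normal and the one-sided limits in it exist. These points include a dense open subset of $\mathcal G_q$.*

*Proof:* See Appendix C.

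*Remark 2.* The provisos in the two theorems concern only points where a term has no intrinsic value. At a discontinuity of a piecewise continuous intensity, or of $p_{q^-}$, equation (3) holds by continuity with the limits from any adjacent piece. The one-sided limits in Theorem 2 are the continuous extensions used in [3]. If Assumption 4 holds up to $t=0$, then so do the conclusions, again by continuity.

*Remark 3.* The last step of the proof in [3] varies the values and the gradient of a test function on $\mathcal G_q$ independently. For $n\ge2$, the values determine the tangential derivatives, so only the normal derivative is free. This gives only the normal components of (4) and (5). As in [5], the factorization $\Sigma=\sigma\sigma^T$ supplies the rest.

## V. Applications

Both examples come from [3]. In each we suppose that Assumptions 2 and 4 hold.

### A. Air Conditioners

Let $X_0=\{x_1<a_+\}$ and $X_1=\{x_1>a_-\}$ in $\mathbb R^2$, with $a_-<a_+$. Each mode is the successor of the other, $\mathcal G_q=\partial X_q$, and $\sigma_q=\sigma I$ with $\sigma>0$. On $\mathcal G_q$, conditions (4) and (5) give $p_q=0$ and $[p_{q^+}]=0$. The drift then cancels from (6), which becomes $\partial_{x_1}p_q+[\partial_{x_1}p_{q^+}]=0$.

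### B. Vehicle Charging

The modes are waiting, charging, and completed, in the order $0\to1\to2$. Their state spaces are $X_0=\{x_1>0,x_2>0\}$, $X_1=\{x_1>0\}$, and $X_2=\{x_1\le0\}$. There is no noise, $f_0=(0,-1)^T$, and $f_1=f_2=(-1,0)^T$.

The surface $\mathcal G_1=\{x_1=0\}$ lies on the boundary of $X_2$, a case covered by the extension by zero. Condition (6) gives $p_2=p_1$ on $\mathcal G_1\setminus\{0\}$. On the deadline surface $\mathcal G_0=\{x_1>0,x_2=0\}$, it gives $p_0=0$. This shows that Assumption 4 is a real restriction: vehicles that reach the deadline move along the line $x_2=0$, so a positive mass of them would have no density.

## VI. Conclusion

For a non-Zeno SHS with a piecewise smooth density and no reset of the continuous state, the forward equations of [3] follow from Itô's formula on a single sojourn. Their boundary conditions follow from the three test pairs (1). Conditions under which such a density exists are not addressed here.

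## Appendix

### A. Proof of Proposition 1 (Dynkin's Formula)

The functions $\psi$, $L\psi$, and $\sigma_q^T\nabla\psi_q$ are bounded, because $\psi$ has compact support.

Consider one sojourn from a fixed state $(q,x)$, and put $\rho=t\wedge\tau$. Given the path $y$, the clock $\zeta$ has survival function $\beta_s$ and density $\lambda_q(y_s)\beta_s$ on $[0,\rho]$.

If $\zeta\le\rho$, then $\psi(\xi_{t\wedge T_1})=\psi_{q^+}(y_\zeta)$. If $\zeta>\rho$, then $\psi(\xi_{t\wedge T_1})=\psi_q(y_\rho)$. Indeed, either no jump has occurred, or the jump occurred at $y_\tau\in\bar{\mathcal G}_q$, where $\psi_{q^+}=\psi_q$ by continuity. Hence

$$
\begin{aligned}
E\psi(\xi_{t\wedge T_1})
&=E\Big(\beta_\rho\psi_q(y_\rho)+\int_0^\rho\beta_s\,(\lambda_q\psi_{q^+})(y_s)\,ds\Big)\\
&=\psi_q(x)+E\int_0^\rho\beta_s\,(L\psi)_q(y_s)\,ds\\
&=\psi_q(x)+E\int_0^{t\wedge T_1}L\psi(\xi_s)\,ds .
\end{aligned}
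$$

The second line is Itô's formula for $\beta_s\psi_q(y_s)$. Its drift is $\beta_s(A_q\psi_q-\lambda_q\psi_q)(y_s)$, and its stochastic integral has a bounded integrand and so has mean zero. The third line uses $P(\zeta>s\mid y)=\beta_s$.

Now condition on the history up to $T_k$. On $\{T_k<t\}$, apply the identity above with horizon $t-T_k$. This gives

$$E\big(\psi(\xi_{t\wedge T_{k+1}})-\psi(\xi_{t\wedge T_k})\big)=E\int_{t\wedge T_k}^{t\wedge T_{k+1}}L\psi(\xi_s)\,ds,$$

since both random variables vanish on $\{T_k\ge t\}$. Summing over $k<K$ yields (2) with $t\wedge T_K$ in place of $t$. Almost surely $t\wedge T_K=t$ for all large $K$, so bounded convergence proves (2). ∎

### B. Proof of Theorem 1 (Forward Equations)

Fix $0<s<t$, and write $\tilde w(x)=\int_s^tw(x,t')\,dt'$. We collect the time increment and the random switchings in the locally integrable function

$$b_q=p_q(\cdot,s)-p_q(\cdot,t)+\lambda_{q^-}\tilde p_{q^-}-\lambda_q\tilde p_q .$$

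Subtract (2) at time $s$ from (2) at time $t$, and express the expectations through the density. Grouping the terms that contain $\psi_q$ gives, for every admissible $\psi$,

$$\sum_q\int_{\mathbb R^n}\big(\tilde p_qA_q\psi_q+b_q\psi_q\big)\,dx=0. \tag{7}$$

In each cell, the product rule and the symmetry of $\Sigma_q$ give

$$\tilde p_qA_q\psi_q+\psi_q\nabla\cdot\tilde\gamma_q=\nabla\cdot J_q,\qquad J_q:=\psi_q\tilde\gamma_q+\tfrac12\tilde p_q\Sigma_q\nabla\psi_q . \tag{8}$$

Take $\psi_q\in C_c^2(U)$ and let all other components be zero. This choice is admissible, because $U$ meets neither $\mathcal G_q$ nor $\mathcal G_{q^-}$. The field $J_q$ has compact support in $U$, so its divergence integrates to zero. By (7) and (8), $\int\psi_q(b_q-\nabla\cdot\tilde\gamma_q)\,dx=0$. Therefore

$$\nabla\cdot\tilde\gamma_q=b_q\quad\text{almost everywhere in }U. \tag{9}$$

This is (3) integrated over $[s,t]$. Since $s$ and $t$ are arbitrary, the left side of (3) vanishes almost everywhere, and hence wherever it is continuous. ∎

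### C. Proof of Theorem 2 (Boundary Conditions)

Around a point $x\in\mathcal G_q$ other than a corner, choose Cartesian coordinates and a small open box $B$ such that

$$\Gamma:=B\cap\partial X_q=\{h=0\}\subset\mathcal G_q,\qquad h=x_n-g(x_1,\dots,x_{n-1}),\quad g\in C^2 .$$

We take the two sides of $\Gamma$ in $B$ to be connected, with $h<0$ inside $X_q$. Call $x$ *regular* if $B$ can be chosen so that $\partial X_{q^-}$ and $\partial X_{q^+}$ meet $B$ only within $\Gamma$.

*Step 1: The surface identity.* Let $x$ be regular. For each of the modes $q$ and $q^+$, each side of $\Gamma$ lies in a single cell, so all the one-sided limits exist on $\Gamma$. By Assumption 3, $q^+\ne q$, and $\mathcal G_{q^-}$ and $\mathcal G_{q^+}$ are disjoint from $\mathcal G_q$. These two surfaces therefore miss $B$. Thus any $\psi_q,\psi_{q^+}\in C_c^2(B)$ that agree on $\Gamma$ form an admissible function, with all other components zero.

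By (8) and (9), the integrand of mode $r$ in (7) equals $\nabla\cdot J_r$ almost everywhere. In particular, this divergence is integrable. The field $J_r$ is $C^1$ off $\Gamma$, is continuous up to $\Gamma$ from each side, and vanishes near $\partial B$. Apply the divergence theorem on $\{h<-\varepsilon\}$ and $\{h>\varepsilon\}$, and let $\varepsilon\downarrow0$. Then (7) becomes

$$\sum_{r\in\{q,q^+\}}\int_\Gamma\Big(\psi_r\,[\tilde\gamma_r]\cdot\nu+\tfrac12[\tilde p_r]\,\nu^T\Sigma_r\nabla\psi_r\Big)dS=0. \tag{10}$$

*Step 2: The three tests.* Let $\varphi\in C_c^2(B)$. Take $\psi_r=h\varphi$ for one mode $r\in\{q,q^+\}$, and zero for the other. On $\Gamma$ we have $\psi_r=0$ and $\nabla\psi_r=\varphi|\nabla h|\nu$. So (10) applies and reads

$$\int_\Gamma\varphi\,|\nabla h|\,[\tilde p_r]\,|\sigma_r^T\nu|^2\,dS=0 .$$

The function $\varphi$ is arbitrary and the other factors are continuous. Hence at each point of $\Gamma$, either $[\tilde p_r]=0$ or $\sigma_r^T\nu=0$. In both cases

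$$[\tilde p_r]\,\nu^T\Sigma_r=\mathbf 0,\qquad r\in\{q,q^+\}. \tag{11}$$

This removes the gradient terms from (10). Taking $\psi_q=\psi_{q^+}=\varphi$ now gives

$$\big([\tilde\gamma_q]+[\tilde\gamma_{q^+}]\big)\cdot\nu=0\quad\text{on }\Gamma. \tag{12}$$

By Assumption 4, the one-sided limits commute with the time integral and are continuous in time. Differentiating (11) and (12) in $t$ proves (4)–(6) at regular points.

*Step 3: The remaining points.* The regular points form an open subset of $\mathcal G_q$, and we claim that it is dense. Since corners are nowhere dense in $\partial X_q$, it suffices to find a regular point in each nonempty relatively open set $V\subset\mathcal G_q$ without corners.

Let $F=\partial X_{q^+}$. If $V\not\subset F$, replace $V$ by $V\setminus F$. If $V\subset F$, then $V$ is open in $F$ by invariance of domain, since both are topological manifolds of dimension $n-1$. In either case, $F$ is contained in $\partial X_q$ near each point of $V$. Repeat this with $F=\partial X_{q^-}$. Every point of the resulting nonempty set $V$ is regular, which proves the claim.

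Finally, let $x\in\mathcal G_q$ be any point other than a corner, and choose regular points $x_k\to x$. If a one-sided limit exists at $x$, the corresponding one-sided limits at $x_k$ converge to it. Since $\nu$, $\Sigma_q$, and $\Sigma_{q^+}$ are continuous along $\mathcal G_q$ near $x$, each of (4)–(6) passes to $x$ whenever its terms are defined there. ∎
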